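# Adversarially Robust Change Point Localisation in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yu (2021) modelled attacks on a univariate change point sequence by letting Huber $\varepsilon$-contamination vary with time, with only a finite variance assumed of the clean data. They left open both optimal localisation and the high-dimensional problem. We determine, in every dimension and for every covariance bound $\Sigma$, how much contamination can be tolerated at no cost in accuracy. For jump size $\kappa$ and spacing $L$, let
$$r=\|\Sigma\|/\kappa^2+\|\Sigma\|_{\mathrm F}^2/(L\kappa^4)$$
be the localisation rate for uncontaminated Gaussian data. For $r\ge1$, we show that a phase transition occurs at $\varepsilon r\asymp1$. Below it, under the signal condition that Gaussian data already require, a polynomial-time algorithm finds all change points and localises each at rate $r$. It needs no knowledge of $\Sigma$, $\kappa$ or $L$. Above it, every estimator has error of order at least $\min\{L,re^{c\varepsilon r}\}$. The resulting detection boundary has a new term, caused jointly by dimension, heavy tails and contamination. We identify this boundary up to the fourth root of a logarithm, and up to constants when the outliers may be coordinated.

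## 1 Introduction

An adversary who controls a small fraction of a time series may try to conceal a change, to fabricate one, or to displace its estimated location. Li and Yu [13] introduced the dynamic Huber model to study these three attacks. For univariate data with variance $\sigma^2$, they showed that detection requires $\kappa^2/\sigma^2\gtrsim\max\{\varepsilon,\log(n)/L\}$. Their algorithm localises to within a window width, which is nearly optimal in some regimes if it is tuned using the unknown parameters. They suggested that the uncontaminated localisation rate is the right target. They also conjectured that scanning with robust multivariate mean estimators would give similar guarantees in high dimensions.

Estimating a mean to accuracy $\kappa$ takes $\operatorname{tr}(\Sigma)/\kappa^2$ observations. Clean high-dimensional change points can be localised with far fewer. The question is therefore what an adversary can do when the means cannot be estimated at all.

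Consider dimension $p$, with $\Sigma=I_p$, $\kappa=1$, $\varepsilon=p^{-1/4}$ and $n=4L$. The univariate condition $\kappa^2\gg\varepsilon$ holds with room to spare. Up to logarithms, $\sqrt p$ observations suffice to test for a mean shift in contaminated Gaussian data [4, 17]. They also suffice for uncontaminated heavy-tailed data. We show that when both difficulties are present, the change cannot be detected for $L\le cp^{3/4}/\log p$. At $L=Cp^{3/4}$ it can be localised to within $O(p^{1/4})$, which is optimal even for clean Gaussian data. Estimating the means would require $L\gtrsim p$.

We make three contributions.

- In Section 2 we prove that the localisation error is of order at least $\min\{L,re^{c\varepsilon r}\}$, for every $\Sigma$. The attack works when $\kappa$ is far above the bias level $\sigma\sqrt\varepsilon$, and has no univariate counterpart.

- In Section 3 we give a polynomial-time algorithm that attains the rate $1\vee r$, with exponential tails and no logarithmic factor, whenever $(1\vee r)\varepsilon'$ is below a small constant. Here $\varepsilon'=\max\{\varepsilon,\log(n/L)/L\}$. Its only inputs besides the data are $\varepsilon$ and a confidence level.

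- For $r\ge1$, the same arguments give the detection boundary
$$\frac{\kappa^2}{\sigma^2}\asymp\varepsilon'+\sqrt{\frac{\varepsilon'd}{L}},\qquad \sigma^2=\|\Sigma\|,\quad d=\frac{\|\Sigma\|_{\mathrm F}^2}{\|\Sigma\|^2}.\tag{1}$$
This is exact up to constants for coordinated outliers. For independent outliers, our necessary and sufficient conditions on $\kappa$ differ by a factor of order at most $\log^{1/4}(e+\varepsilon L)$.

### 1.1 Related literature

Without contamination, optimal univariate localisation is treated in [22], and high-dimensional multiple change point detection with light tails in [19]. Wang and Shao [23] obtained the second term of $r$ for a single change, under cumulant conditions up to order six. Li, Chen, Wang and Yu [12] studied testing for a change with independent heavy-tailed coordinates.

With contamination, Bhatt, Fang and Li [2] extended [13] to non-i.i.d. inliers. The closest recent work is that of Tang, Chen, Li and Yu [20], on the online version of the dynamic Huber model. Their multivariate results concern testing and detection delay for inliers with independent coordinates. We study localisation, with arbitrary dependence between coordinates.

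For Gaussian data with identity covariance, robust mean testing against an adaptive adversary takes about $\sqrt p/\kappa^2+p\varepsilon^2/\kappa^4$ samples [17]. It can take fewer against an oblivious one [4]. Under finite variance, (1) replaces $\varepsilon^2$ by $\varepsilon$, already for independent outliers.

Several ingredients of our proofs are borrowed. The lower bound uses Paninski's perturbation [18] and Poisson moment matching [24], and was suggested by tolerant distribution testing [5]. The algorithm uses block averages [15], spectral filtering [7] and their combination [8]. It avoids diagonal Gram entries, as in [6]. It tests by classification accuracy, as in [9, 14], and gives priority to short intervals, as in [1, 19]. Trimming a random matrix by Grothendieck factorisation follows [11].

### 1.2 Problem setup

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. All constants are absolute. The following is the model of [13] in $\mathbb R^p$.

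**Assumption 1.** The vectors $Y_1,\dots,Y_n\in\mathbb R^p$ are independent, with
$$Y_i\sim(1-\varepsilon_i)F_i+\varepsilon_iH_i,\qquad \varepsilon_i\le\varepsilon<1/2.$$
The $H_i$ are arbitrary. Each $F_i$ has mean $f_i$ and covariance $\preceq\Sigma$, where $\Sigma\neq0$. There are integers $0=\eta_0<\dots<\eta_{K+1}=n$ such that $F_i$ is constant on each $(\eta_k,\eta_{k+1}]$, and $\kappa_k=\|f_{\eta_k+1}-f_{\eta_k}\|>0$ for $1\le k\le K$.

With $\sigma$ and $d$ as in (1), put
$$L_k=\min\{\eta_k-\eta_{k-1},\,\eta_{k+1}-\eta_k\},\qquad r(\kappa,L)=\frac{\sigma^2}{\kappa^2}+\frac{d\sigma^4}{L\kappa^4},\qquad r_k=r(\kappa_k,L_k).$$
If $\Sigma=\sigma^2I_p$, then $d=p$.

We also consider a stronger adversary, who sees which times are contaminated and then chooses all the outliers together.

**Assumption 2 (coordinated outliers).** Let $Y_i^\circ\sim F_i$ be independent, with the $F_i$ as above. Each $i$ belongs to a set $\mathcal O$ independently, with probability $\varepsilon_i\le\varepsilon$. We observe $Y_i=Y_i^\circ$ for $i\notin\mathcal O$ and $Y_i=Y_i^*$ for $i\in\mathcal O$, where $(\mathcal O,Y^*)$ is independent of $Y^\circ$.

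Assumption 1 is a special case of Assumption 2.

## 2 Phase Transition and Minimax Lower Bounds

Fix $\Sigma$, $\varepsilon$, $\kappa$ and an integer $1\le L\le n/4$, and write $r=r(\kappa,L)$. Let $\mathcal P$ be the class of models satisfying Assumption 1 with $\kappa_k\ge\kappa$ and $L_k\ge L$ for all $k$. The case $K=0$ is included. Let $\mathcal P_1$ be the subclass with $K=1$. Infima are over all estimators, which may know $\Sigma,\varepsilon,\kappa$ and $L$.

**Theorem 1 (detection).** There is a constant $C$ with the following property. If $\kappa^2\le\varepsilon\sigma^2$, or if
$$r\max\left\{\frac{\varepsilon}{\log(e+\varepsilon L)},\,\frac{\log(n/L)}L\right\}\ge C,\tag{2}$$
then $\inf_{\widehat K}\sup_{P\in\mathcal P}P(\widehat K\ne K)\ge1/3$. If $\mathcal P$ is defined with Assumption 2 instead, the same holds with $\log(e+\varepsilon L)$ replaced by $1$.

The next result is our main lower bound. It uses independent outliers and has no logarithmic loss.

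**Theorem 2 (localisation).** There is a constant $c>0$ such that, with $\Delta=\lfloor\min\{L,\,c\,re^{c\varepsilon r}\}\rfloor$,
$$\inf_{\widehat\eta}\sup_{P\in\mathcal P_1}P\big(|\widehat\eta-\eta_1|\ge\Delta/2\big)\ge1/3.$$
When $\varepsilon=0$, the bound holds for Gaussian data.

**Small $\varepsilon$ regime.** When $\varepsilon r\lesssim1$, the bound is the clean Gaussian rate. Section 3 shows that this rate is attained under contamination and finite variance.

**Large $\varepsilon$ regime.** When $\varepsilon r\gg1$, the bound grows exponentially in $\varepsilon r$. It reaches $L$ once $\varepsilon r$ is a large multiple of $\log(e+\varepsilon L)$.

### 2.1 The cost of the contamination

The product $\varepsilon r$ is the expected number of outliers in a stretch as long as the clean localisation error. Contamination is thus free when such a stretch is usually clean. For $p=1$ and $r\le L$, this is the condition $\kappa\gtrsim\sigma\sqrt\varepsilon$ of [13]. In general it also requires
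$$L\gtrsim\varepsilon\|\Sigma\|_{\mathrm F}^2/\kappa^4,$$
which is the stronger requirement as soon as $d\ge\varepsilon L$.

The intuition behind the attack is as follows. Suppose that each coordinate consists of rare, large spikes. An observation near the change reveals its segment only through coincidences between its spikes and those of other observations. About one observation in $r$ has such a coincidence. If $\varepsilon\gg1/r$, the outliers outnumber the informative observations and can be used to forge coincidences. We show that coordinated outliers can forge them exactly, and independent outliers up to an error $e^{-c\varepsilon r}$.

## 3 The Adversarially Robust Localisation Algorithm

### 3.1 Methodology

Instead of estimating the means, we learn to tell on which side of a change a block of $b$ observations lies. Blocks of length $b\gtrsim r$ carry enough signal for this. Blocks of length $b\lesssim1/\varepsilon$ are usually clean.

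> **Algorithm 1. Filtered block classifier (FBC)**
>
> **Input:** two samples of size $h$, and an integer $1\le b\le h/3$.
>
> 1. Let $m=\lfloor h/(3b)\rfloor$. Let $U_1,\dots,U_{3m}$ and $V_1,\dots,V_{3m}$ be the averages of consecutive blocks of size $b$ in the first and second samples. For $i,j\le m$, put
> $$X_i=V_i-U_i,\qquad Z_j=V_{m+j}-U_{m+j},\qquad G_{ij}=\langle X_i,Z_j\rangle.$$
> 2. Start from $w=w'=(1,\dots,1)\in\mathbb R^m$ and repeat the following.
>    - Record $v=\sum_{i:\,w_i\ge1/2}X_i$.
>    - Form $M=\operatorname{diag}(w)^{1/2}G\operatorname{diag}(w')^{1/2}$, and stop if $M=0$.
>    - Take unit leading left and right singular vectors $x,y$ of $M$. Set $w_i\leftarrow w_i-\tau x_i^2$ and $w'_j\leftarrow w'_j-\tau y_j^2$, with the largest $\tau$ that keeps all weights non-negative.
> 3. Over all sets $A=\{z:\langle v,z\rangle>\theta\}$, with $v$ recorded and $\theta\in\mathbb R$, minimise
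> $$\widehat{\operatorname{err}}(A)=\frac1m\sum_{i=2m+1}^{3m}\big(\mathbf 1\{U_i\in A\}+\mathbf 1\{V_i\notin A\}\big).$$
>
> **Output:** a minimiser $A$ if $\widehat{\operatorname{err}}(A)\le1/4$, and "fail" otherwise.

The singular vectors vanish where the weights vanish. Each round therefore sets a new weight to zero, and at most $2m+1$ directions are recorded. Running the filter to the end removes the need for a threshold depending on $\Sigma$.

For $\delta\in(0,1)$, $1\le h\le n$ and a small constant $c_0$, define
$$\varepsilon'(h)=\max\Big\{\varepsilon,\ \frac1h\log\frac{en}{h\delta}\Big\},\qquad B(h)=\frac{c_0}{\varepsilon'(h)}.$$

> **Algorithm 2. Adversarially robust localisation (ARL)**
>
> **Input:** $Y_1,\dots,Y_n$, $\varepsilon$ and $\delta$.
>
> 1. Consider all $h\in\{1,2,4,\dots\}$ and $s\in\{0,h,2h,\dots\}$ with $s+6h\le n$ and $B(h)\ge1$. Run FBC with $b=\lfloor B(h)\rfloor$ on the odd-indexed observations of $(s,s+2h]$ and of $(s+4h,s+6h]$. Flag $(s,s+6h]$ if FBC does not fail.
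> 2. Visit the flagged intervals in order of increasing length. Keep each one that is disjoint from those already kept. List the kept intervals from left to right as $(s_k,t_k]$, $1\le k\le\widehat K$. Put $t_0=0$ and $s_{\widehat K+1}=n$.
> 3. For each $k$, let $g_k=\lfloor\frac12\min\{s_k-t_{k-1},\,s_{k+1}-t_k\}\rfloor$. Run FBC on the even-indexed observations of $(s_k-2g_k,s_k]$ and of $(t_k,t_k+2g_k]$, for $b=1,2,4,\ldots\le B(g_k)$. Let $b_k$ be the first value that gives an output, and call this output $A_k$. If there is none, or if $g_k=0$, put $\widehat\eta_k=s_k+1$ and skip step 4.
> 4. For $1\le l\le(t_k-s_k)/(2b_k)$, average the even-indexed observations of $(s_k+2b_k(l-1),\,s_k+2b_kl]$. Put $\chi_l=1$ if the average lies in $A_k$, and $\chi_l=-1$ otherwise. Let $\widehat l\ge0$ minimise $\sum_{i\le l}\chi_i$ over $l$, and put $\widehat\eta_k=s_k+2b_k\widehat l$.
>
> **Output:** $\widehat\eta_1,\dots,\widehat\eta_{\widehat K}$.

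The algorithm uses polynomially many inner products and singular value decompositions.

### 3.2 Theoretical guarantees

**Theorem 3.** There are constants $c_0,c_1,C_1>0$ such that, under Assumption 1 or Assumption 2, there is an event $\mathcal E$ of probability at least $1-\delta$ with the following properties.

(a) On $\mathcal E$, each interval $(s_k,t_k)$ contains a change point. In particular $\widehat K\le K$, so nothing is reported when there is no change.

(b) Suppose that
$$(1\vee r_k)\,\varepsilon'(L_k)\le c_1\qquad\text{for all }k.\tag{3}$$
Then $\widehat K=K$ on $\mathcal E$, and for every $k$ and every $x\ge0$,
$$\mathbb P\Big(\mathcal E\cap\big\{|\widehat\eta_k-\eta_k|>C_1(1+x)(1\vee r_k)\big\}\Big)\le e^{-x}.$$

Each change point is localised at its own rate. Neither $p$ nor $\operatorname{tr}(\Sigma)$ enters the result, and the noise distribution may differ between segments.

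### 3.3 Optimality of the ARL algorithm

Let $\mathfrak R$ be the infimum of all $u\ge0$ for which some estimator has $\sup_{P\in\mathcal P_1}P(|\widehat\eta-\eta_1|>u)\le1/4$.

**Corollary 1.** There is a constant $c'>0$ such that, whenever $1\le r\le c'L/\log(n/L)$,
$$1+\mathfrak R\asymp r\quad\text{if }\varepsilon r\le c',\qquad\qquad 1+\mathfrak R\gtrsim\min\{L,\,re^{c'\varepsilon r}\}\quad\text{for every }\varepsilon.$$

The lower bounds are Theorem 2. The upper bound is Theorem 3 with $\delta=1/8$ and $x=3$, since $r_k\le r$ and $\varepsilon'(L_k)\le\varepsilon'(L)$.

For $r\ge1$ and fixed $\delta$, condition (3) says that $\kappa^2/\sigma^2$ exceeds a constant multiple of the right side of (1). By Theorem 1, this is necessary under Assumption 2. Under Assumption 1 it is necessary after dividing the term $\sqrt{\varepsilon d/L}$ by $\log^{1/2}(e+\varepsilon L)$.

For $p=1$, condition (3) gives $r_k\asymp\sigma^2/\kappa_k^2$. So ARL attains the lower bound of [13] without a window width, provided that $\varepsilon$ and $\log(n)/L$ are below a small constant.

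## 4 Conclusion

In the dynamic Huber model with finite variance, the clean Gaussian localisation rate $r\ge1$ survives a contamination proportion of order $1/r$, and no more. This holds for every covariance bound, and the rate is attained adaptively in polynomial time.

Two limitations remain. First, our constants are very conservative, and Theorem 3 does not cover $\varepsilon$ close to $1/2$. Second, for independent outliers in the range $1\ll\varepsilon r\ll\log(\varepsilon L)$, we prove only a lower bound. We do not know whether detection is possible there.

# Supplementary material

## A Additional concepts and standard tools

**(T1) Le Cam's method.** Suppose that two priors give mass at least $23/24$ to two classes of models, one each. If the resulting laws of the data are within total variation $1/4$, then every test between the classes errs with probability at least $3/8-1/24=1/3$ at some model in one of them.

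**(T2) Grothendieck factorisation** [21]. Let $\|N\|_{\infty\to1}=\max s^\top Ns'$, the maximum being over sign vectors. Every real matrix can be written $N=D_1WD_2$, where $D_1,D_2$ are non-negative diagonal matrices with $\operatorname{tr}D_i^2=1$, and $\|W\|\le2\|N\|_{\infty\to1}$.

**(T3) Symmetrisation and contraction** [3, Chapter 11]. Let $\zeta_1,\dots,\zeta_m$ be i.i.d. and centred, with covariance $\Gamma$. Let $\omega_j$ be independent random signs. For every bounded set $\mathcal V$,
$$\mathbb E\sup_{v\in\mathcal V}\sum_j|\langle v,\zeta_j\rangle|\le m\sup_{v\in\mathcal V}\|\Gamma^{1/2}v\|+2\,\mathbb E\sup_{v\in\mathcal V}\Big\langle v,\sum_j\omega_j\zeta_j\Big\rangle.$$

**(T4) Concentration** [3, 16].

- Let $\Phi$ be a function of $N$ independent variables that changes by at most $1$ when one variable changes. Each tail of $\Phi-\mathbb E\Phi$ at distance $x$ has probability at most $e^{-2x^2/N}$.
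- An empirical distribution function based on $m$ points has uniform error above $x$ with probability at most $2e^{-2mx^2}$.
- A sum $S$ of independent Bernoulli variables satisfies $\mathbb P(S>x)\le e^{2\mathbb ES-x}$.

**(T5) Markov's polynomial inequality.** If $Q$ has degree at most $D$ and $J$ is a compact interval, then $\sup_J|Q'|\le2D^2|J|^{-1}\sup_J|Q|$.

## B Technical details regarding the filtered block classifier

Let $F,F'$ have covariances $\preceq\Sigma$. Let $\bar U,\bar V$ be independent averages of $b$ independent draws from $F$ and $F'$ respectively. Put
$$\operatorname{err}(A)=\mathbb P(\bar U\in A)+\mathbb P(\bar V\notin A),\qquad \alpha=10^{-8},\qquad C_0=10^4\alpha^{-4}.$$

**Proposition B.1.** Suppose that the input of FBC is obtained from independent i.i.d. samples from $F$ and $F'$ by overwriting at most $\alpha m$ observations, at fixed positions and with fixed values. There are constants $C_2,c_2>0$ such that both of the following hold with probability at least $1-C_2e^{-c_2m}$.

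(a) Any output $A$ has $\operatorname{err}(A)\le3/10$. In particular, FBC fails if $F=F'$.

(b) If the means of $F$ and $F'$ are at distance $\kappa>0$ and $b\ge C_0\,r(\kappa,h)$, then FBC does not fail.

*Proof.* **Step 1: validation.** The recorded directions are independent of the last $m$ blocks of each sample. Apply (T4) with $x=1/50$ to the clean versions of these blocks, for each direction and each sample. With probability at least $1-4(2m+1)e^{-m/1250}$, every candidate satisfies
$$|\widehat{\operatorname{err}}(A)-\operatorname{err}(A)|\le2/50+\alpha\le1/20.$$
This proves (a), since $\operatorname{err}\equiv1$ when $F=F'$. For (b), it now suffices to find a candidate with $\operatorname{err}(A)\le1/5$.

**Step 2: a well-behaved submatrix.** Write the clean versions of $X_i$ and $Z_j$ as $\mu+\xi_i$ and $Z_j^\circ=\mu+\zeta_j$, where $\|\mu\|=\kappa$. The $\xi_i,\zeta_j$ are i.i.d. and centred, with covariance $\Gamma\preceq2\Sigma/b$. The clean version of $G_{ij}$ is $\kappa^2+N_{ij}$, where
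$$N_{ij}=\langle\mu,\xi_i\rangle+\langle\mu,\zeta_j\rangle+\langle\xi_i,\zeta_j\rangle.$$

Condition on $\xi$ and apply (T3) to $\mathcal V=\{\sum_is_i\xi_i:s\in\{\pm1\}^m\}$. Since $\mathbb E\langle\xi_i,\sum_j\omega_j\zeta_j\rangle^2=m\|\Gamma\|_{\mathrm F}^2$, we get
$$\mathbb E\big\|(\langle\xi_i,\zeta_j\rangle)_{ij}\big\|_{\infty\to1}\le m\,\mathbb E\max_s\Big\|\Gamma^{1/2}\sum_is_i\xi_i\Big\|+2m^{3/2}\|\Gamma\|_{\mathrm F}.$$
The maximum equals $\sup_{\|u\|\le1}\sum_i|\langle\Gamma^{1/2}u,\xi_i\rangle|$. By (T3) again, its expectation is at most $m\|\Gamma\|+2\sqrt m\|\Gamma\|_{\mathrm F}$. Each of the two linear terms of $N$ contributes at most $m^2\kappa\|\Gamma\|^{1/2}$. Using $mb\ge h/6$,
$$\frac{\mathbb E\|N\|_{\infty\to1}}{m^2\kappa^2}\le\frac{2\|\Gamma\|^{1/2}}\kappa+\frac{\|\Gamma\|}{\kappa^2}+\frac{4\|\Gamma\|_{\mathrm F}}{\sqrt m\,\kappa^2}\le2\sqrt{\frac2{C_0}}+\frac2{C_0}+8\sqrt{\frac6{C_0}}\le\frac{\alpha^2}4.$$

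Let $\Phi$ be the least total number of rows and columns whose deletion makes $\|N\|_{\infty\to1}\le\alpha^2m^2\kappa^2/2$. Then $\mathbb P(\Phi=0)\ge1/2$. Changing one of the $2m$ vectors $\xi_i,\zeta_j$ changes $\Phi$ by at most $1$. The lower tail in (T4) gives $\mathbb E\Phi\le\sqrt{m\log2}$. The upper tail then gives
$$\mathbb P(\Phi>\alpha m)\le2e^{-\alpha^2m/4}.$$

Suppose that $\Phi\le\alpha m$. Delete those rows and columns, and factorise the remaining matrix by (T2). Next delete the at most $2\alpha m$ indices whose squared diagonal entry exceeds $1/(\alpha m)$. Finally delete the at most $\alpha m$ contaminated rows and columns. This leaves rows $R$ and columns $T$ with
$$|R^c|+|T^c|\le4\alpha m,\qquad G_{ij}=\kappa^2+N_{ij}\ \text{ on }R\times T,\qquad\|N_{R,T}\|\le\alpha m\kappa^2.\tag{4}$$
In particular, $\|G_{R,T}\|\le2m\kappa^2$.

**Step 3: the filter removes little weight.** Consider a round in which $\|M\|>4m\kappa^2$. All weights are at most $1$, so
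$$\|M\|=x^\top My\le2m\kappa^2+\|M\|\big(\|x_{R^c}\|+\|y_{T^c}\|\big).$$
Hence $\|x_{R^c}\|^2+\|y_{T^c}\|^2\ge1/8$. The round removes total weight $2\tau$, of which at least $\tau/8$ comes from $R^c$ and $T^c$.

The filter ends at $M=0$, so there is a first round with $\|M\|\le4m\kappa^2$. By (4), the weight removed before this round is at most $64\alpha m$. In this round put $S=\{i:w_i\ge1/2\}$ and $S'=\{j:w_j'\ge1/2\}$. Then
$$|S^c|+|S'^c|\le128\alpha m,\qquad\|G_{S,S'}\|\le8m\kappa^2.$$

The direction $v_S=\sum_{i\in S}X_i$ is recorded. For $j\in S'\cap T$,
$$\langle v_S,Z_j^\circ\rangle=\kappa^2|S\cap R|+\sum_{i\in S\cap R}N_{ij}+\sum_{i\in S\setminus R}G_{ij}.$$
The first term is at least $m\kappa^2/2$. As a vector indexed by $j\in S'\cap T$, the rest has norm at most
$$\alpha m\kappa^2\sqrt m+8m\kappa^2\sqrt{4\alpha m}\le17\sqrt\alpha\,m^{3/2}\kappa^2.$$
So at most $1156\alpha m$ of these inner products are non-positive. Adding the indices outside $S'\cap T$ gives
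$$\#\{j\le m:\langle v_S,Z_j^\circ\rangle\le0\}\le1288\alpha m\le m/200.\tag{5}$$

**Step 4: passing to the population.** Condition on $X_1,\dots,X_m$, which are independent of the $Z_j^\circ$. With $\beta=128\alpha$, the number of sets $S$ with $|S^c|\le\beta m$ is at most $(e/\beta)^{\beta m}\le e^{m/40000}$.

Fix such a set with $\mathbb P(\langle v_S,\bar V-\bar U\rangle\le0)>1/100$. By (T4), it satisfies (5) with probability at most $e^{-m/20000}$. Therefore, outside a further event of probability $e^{-m/40000}$, the direction $v$ from Step 3 satisfies
$$\mathbb P\big(\langle v,\bar V\rangle\le\langle v,\bar U\rangle\big)\le1/100.$$

Choose $\theta$ with $\mathbb P(\langle v,\bar U\rangle>\theta)\le1/10\le\mathbb P(\langle v,\bar U\rangle\ge\theta)$. By independence,
$$\tfrac1{10}\,\mathbb P(\langle v,\bar V\rangle\le\theta)\le\mathbb P\big(\langle v,\bar V\rangle\le\theta\le\langle v,\bar U\rangle\big)\le\tfrac1{100}.$$
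Thus $A=\{z:\langle v,z\rangle>\theta\}$ has $\operatorname{err}(A)\le1/5$. ∎

## C Proofs of the results in Section 2

After a rotation, and after dropping null coordinates, we may take $\Sigma=\operatorname{diag}(\sigma_j^2)$ with all $\sigma_j>0$ and $\sigma_1=\sigma$. Let $\mathbf e_j$ be the coordinate vectors. Put
$$\rho=d\sigma^4/(L\kappa^4),\qquad\text{so that}\qquad r=\sigma^2/\kappa^2+\rho.$$

Lemma C.1 is the construction of [10, 13], and Lemma C.2 consists of standard Gaussian calculations. The new attack is in Lemmas C.3–C.5.

**Lemma C.1.** If $\kappa^2\le\varepsilon\sigma^2$, then one law of the data arises both from a model with $K=0$ and from models in $\mathcal P_1$ with any $\eta_1\in[L,n-L]$.

*Proof.* Let $F$ be the point mass at $0$, let $H$ be the point mass at $\kappa\mathbf e_1/\varepsilon$, and let $F'=(1-\varepsilon)F+\varepsilon H$. Then $F'$ has mean $\kappa\mathbf e_1$ and covariance $\preceq(\kappa^2/\varepsilon)\mathbf e_1\mathbf e_1^\top\preceq\Sigma$. Contaminate $F$ by $H$ and leave $F'$ uncontaminated. Every arrangement of $F$ and $F'$ then produces i.i.d. data from $F'$. ∎

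**Lemma C.2.** There is a prior on $\{\mu:\|\mu\|=\kappa\}$ for which the following hold. The observations are uncontaminated and Gaussian, with covariance $\Sigma$ and mean zero except where stated.

(a) For $\Delta\le L$, the mixtures with mean $\mu$ on $(0,L+\Delta]$ and on $(0,L]$ have Kullback–Leibler divergence at most $3\Delta/r$.

(b) Let $N=\lfloor n/L\rfloor-1$, and put mean $\mu$ on $((i-1)L,iL]$ with $i$ uniform on $\{1,\dots,N\}$. The $\chi^2$-divergence of this mixture from the zero-mean law is at most $(e^{2L/r}-1)/N$.

*Proof.* In (b), the intervals are disjoint. The divergence therefore equals $(\mathbb Ee^{L\mu^\top\Sigma^{-1}\mu'}-1)/N$, where $\mu'$ is an independent copy of $\mu$.

If $\sigma^2/\kappa^2\ge r/2$, take $\mu=\kappa\mathbf e_1$. The divergence in (a) is $\Delta\kappa^2/(2\sigma^2)\le\Delta/r$. Part (b) follows from $L\kappa^2/\sigma^2\le2L/r$.

Otherwise $\rho\ge r/2$. Take $\mu_j=\omega_j\sigma_j\theta_j$, with independent random signs $\omega_j$ and $\theta_j^2=\kappa^2\sigma_j^2/(d\sigma^4)$. Then $\|\mu\|=\kappa$ and $\sum_j\theta_j^4=1/(L\rho)$. Part (b) follows from $\prod_j\cosh(L\theta_j^2)\le e^{L/(2\rho)}$.

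For (a), the coordinates are independent, and the first $L$ observations have the same law under both mixtures. Let $\gamma_j$ be the posterior mean of $\omega_j$ given these observations. Their mutual information with $\omega_j$ is at most $L\theta_j^2/2$, so Pinsker's inequality gives $\mathbb E\gamma_j^2\le L\theta_j^2$. The conditional divergence of the next $\Delta$ observations in coordinate $j$ is at most
$$\log(1+\chi^2)=\log\{\cosh(\Delta\theta_j^2)+\gamma_j^2\sinh(\Delta\theta_j^2)\}\le\Delta^2\theta_j^4/2+\gamma_j^2\Delta\theta_j^2.$$
Taking expectations and summing gives at most $3\Delta/(2\rho)\le3\Delta/r$. ∎

The next lemma imitates a two-sided perturbation of a Poisson rate by a signed mixture of increases. Increases are what contamination can produce.

**Lemma C.3.** Let $D\ge1$ be an integer and $0<\lambda\le1/(200D)$. There is a signed measure $\nu$ on $J=[1/(200D),D/25]$ with
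$$\int x\,d|\nu|\le100D\lambda^2,\qquad\|\nu\|:=|\nu|(J)\le2\cdot10^4D^2\lambda^2,$$
such that the numbers $m_l=\frac12\{\lambda^l+(-\lambda)^l\}-\int x^l\,d\nu$ satisfy
$$\sum_{l\ge1}\frac{4^l|m_l|}{l!}\le3125\,\lambda^22^{-D}.$$

*Proof.* Put $x_0=1/(200D)$, $\Lambda=D/25$ and $J'=[-x_0,\Lambda]$. Let $Q$ be a polynomial of degree less than $D$. By (T5), $\sup_{J'}|Q'|\le50D\sup_{J'}|Q|$. Hence
$$\sup_{J'}|Q|\le\sup_J|Q|+2x_0\sup_{J'}|Q'|\le\sup_J|Q|+\tfrac12\sup_{J'}|Q|.$$
It follows that $\sup_{J'}|Q'|\le100D\sup_J|Q|$, and so
$$\big|\tfrac\lambda2\{Q(\lambda)-Q(-\lambda)\}\big|\le100D\lambda^2\sup_J|Q|.$$

By the Hahn–Banach and Riesz theorems, this linear functional of $Q$ is integration against a signed measure $\tilde\nu$ on $J$ with $\|\tilde\nu\|\le100D\lambda^2$. Put $d\nu=x^{-1}d\tilde\nu$. The two bounds on $\nu$ follow.

Taking $Q(x)=x^{l-1}$ shows that $m_l=0$ for $1\le l\le D$. For $l>D$,
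$$|m_l|\le\lambda^2\Lambda^{l-2}+100D\lambda^2\Lambda^{l-1}\le3125\lambda^2\Lambda^l,\qquad\frac{(4\Lambda)^l}{l!}\le\Big(\frac{4e}{25}\Big)^l\le2^{-l}.$$
Summing over $l>D$ completes the proof. ∎

**The construction.** Suppose that $\kappa^2>\varepsilon\sigma^2>0$. Put $\lambda_j=4\sigma_j^2/(\rho\kappa^2)$ and $a^2=L\rho\kappa^2/8$. Then
$$\varepsilon\rho\ge\varepsilon r-1,\qquad\max_j\lambda_j\le\frac4{\varepsilon\rho},\qquad\sum_j\lambda_j^2=\frac{16L}\rho.\tag{6}$$
For a vector $x$ with $x_j\ge-\lambda_j$, let $P_x$ be the law of $(aN_j)_j$, where the $N_j\sim\operatorname{Poisson}((\lambda_j+x_j)/L)$ are independent. These laws have two properties.

- If $|x_j|\le\lambda_j$ for all $j$, then $P_x$ has covariance $\preceq\Sigma$, because $2a^2\lambda_j/L=\sigma_j^2$.
- If $x'\ge0$, a draw from $P_{x+x'}$ is a draw from $P_x$ plus an independent vector that vanishes with probability $e^{-\|x'\|_1/L}$. So $P_{x+x'}$ is a Huber contamination of $P_x$ with proportion at most $\|x'\|_1/L$.

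Given finite signed measures $\nu_j=\nu_j^+-\nu_j^-$ on $(0,\infty)$, put $\pi_j=1/(1+\|\nu_j\|)$. Draw the triples $(x_j^0,x_j^+,x_j^-)$ independently over $j$, as follows:

- $(\lambda_j,0,0)$ and $(-\lambda_j,0,0)$ each have probability $\pi_j/2$;
- $(0,x,0)$ has mass $\pi_j\nu_j^+(dx)$;
- $(0,0,x)$ has mass $\pi_j\nu_j^-(dx)$.

The inlier laws will be $P_{x^0}$ and $P_0$. The squared distance between their means is $\sum_{j:\,x_j^0\ne0}a^2\lambda_j^2/L^2$, and the sum over all $j$ equals $2\kappa^2$. Applying Markov's inequality to the omitted terms gives
$$\mathbb P(\text{the distance between the means is less than }\kappa)\le2\max_j\|\nu_j\|.\tag{7}$$

**Lemma C.4 (independent outliers).** Suppose that $\kappa^2>\varepsilon\sigma^2$ and $D=\lfloor10^{-6}\varepsilon\rho\rfloor\ge1$. Let $1\le\Delta\le L$. For each pair of classes below there are two priors, each giving mass at least $0.998$ to its class, whose mixtures satisfy the stated bound.

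(a) Models in $\mathcal P_1$ with $\eta_1=L$, and with $\eta_1=L+\Delta$: $\ \mathrm{TV}\le25000(\Delta/\rho)2^{-D}$.

(b) Models in $\mathcal P$ with $K=0$, and with $K=1$: $\ \mathrm{TV}\le25000(L/\rho)2^{-D}$.

*Proof.* By (6), $D\lambda_j\le4\cdot10^{-6}$. Take $\nu_j$ from Lemma C.3 with $\lambda=\lambda_j$. Then $\|\nu_j\|\le10^{-6}$ and
$$\mathbb E\|x^++x^-\|_1\le100D\cdot16L/\rho\le0.0016\,\varepsilon L.$$
By (7) and Markov's inequality, with probability at least $0.998$ the jump is at least $\kappa$ and $\|x^++x^-\|_1\le\varepsilon L$. On this event, the following independent sequences belong to $\mathcal P$.

| Model | Times $(0,L]$ | Times $(L,L+\Delta]$ | Later times |
|---|---|---|---|
| (a) $\eta_1=L$ | $P_{x^0+x^++x^-}$ | $P_{x^+}$ | $P_0$ |
| (a) $\eta_1=L+\Delta$ | $P_{x^0+x^++x^-}$ | $P_{x^0+x^-}$ | $P_0$ |
| (b) $K=0$ | $P_{x^+}$ | $P_0$ | $P_0$ |
| (b) $K=1$ | $P_{x^0+x^-}$ | $P_0$ | $P_0$ |

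The inlier law is $P_{x^0}$ wherever $x^0$ appears, and $P_0$ elsewhere.

Under each mixture the coordinates are independent. Given the total count of a coordinate in a stretch of time, its allocation to the times in that stretch is uniform multinomial. It therefore suffices to compare the totals in each coordinate, and to sum the resulting distances.

Fix $j$ and drop it from the notation. For a power series, let $|\cdot|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative and equals $1$ on probability generating functions. On the difference of two such functions it equals twice the total variation distance.

Put $y=z-1$ and $y'=(\Delta/L)(z'-1)$. In (a), the joint generating functions of the totals on $(0,L]$ and $(L,L+\Delta]$ differ by
$$e^{\lambda(y+y')}\,\mathbb E\Big[e^{(x^0+x^++x^-)y}\big(e^{(x^0+x^-)y'}-e^{x^+y'}\big)\Big]=\pi\,e^{\lambda(y+y')}\sum_{l\ge1}\frac{m_l}{l!}\big\{(y+y')^l-y^l\big\}.$$
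To see this, let $x$ be the non-zero member of the triple. The integrand equals $e^{x(y+y')}-e^{xy}$ if that member is $x^0$ or $x^-$, and the negative of this if it is $x^+$.

Now $|e^{\lambda(y+y')}|_1=1$, $|y|_1=2$ and $|y'|_1=2\Delta/L\le2$. The binomial theorem gives $|(y+y')^l-y^l|_1\le4^l\Delta/L$. By Lemma C.3 and (6),
$$\mathrm{TV}\le\frac12\cdot\frac\Delta L\cdot3125\cdot2^{-D}\sum_j\lambda_j^2=25000\,\frac\Delta\rho\,2^{-D}.$$

In (b), the generating functions of the total on $(0,L]$ differ by $\pi e^{\lambda y}\sum_{l\ge1}m_ly^l/l!$. The same estimate applies without the factor $\Delta/L$. ∎

**Lemma C.5 (coordinated outliers).** Suppose that $\kappa^2>\varepsilon\sigma^2$ and $\varepsilon\rho\ge400$. Under Assumption 2, there are priors for $K=0$ and $K=1$ that satisfy the conditions of (T1).

*Proof.* For $l\ge1$, let $\nu_j(\{l\})$ be the coefficient of $z^l$ in $\cosh\{\lambda_j(z-1)\}$. Then
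$$\cosh\{\lambda_j(z-1)\}-1=\sum_{l\ge1}\nu_j(\{l\})(z^l-1).\tag{8}$$
The absolute values of these coefficients are the coefficients of $\cosh\{\lambda_j(z+1)\}$. Hence
$$\sum_ll\,|\nu_j(\{l\})|=\lambda_j\sinh(2\lambda_j)\le3\lambda_j^2.$$
Draw $(x^0,x^+,x^-)$ as above. By (6) and (7), the jump is at least $\kappa$ with probability greater than $23/24$.

We first define two ideal experiments. In both, the observations after time $L$ are drawn from $P_0$.

- In the first, draw $L$ observations from $P_0$. For each $j$, add $x_j^+$ copies of $a\mathbf e_j$ at independent uniform times in $(0,L]$.
- In the second, do the same with $P_{x^0}$ and $x_j^-$.

With $y=z-1$, the total count of coordinate $j$ on $(0,L]$ has generating functions
$$e^{\lambda_jy}\Big[1+\pi_j\sum_l\nu_j^+(\{l\})(z^l-1)\Big]$$
and
$$e^{\lambda_jy}\Big[1+\pi_j\{\cosh(\lambda_jy)-1\}+\pi_j\sum_l\nu_j^-(\{l\})(z^l-1)\Big].$$
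They are equal by (8). The allocations to times are again uniform multinomial, so the two ideal experiments have the same law.

It remains to realise them under Assumption 2, with $\varepsilon_i=\varepsilon$. Let $W$ be the total number of copies to be added. Let $N=|\mathcal O\cap(0,L]|\sim\operatorname{Bin}(L,\varepsilon)$, which is independent of $W$. At each time $i\in\mathcal O$, the adversary starts from a fresh draw from $F_i$.

If $W\le N$, the adversary draws $W$ independent uniform times. It relabels their distinct values by a uniformly random injection into $\mathcal O\cap(0,L]$, and adds the copies at the relabelled times. Given $N$, the set $\mathcal O\cap(0,L]$ is uniformly distributed, so the relabelled times are again independent and uniform. If $W>N$, the adversary adds nothing.

Each realised experiment thus differs from the ideal one in total variation by at most
$$\mathbb P(W\ge N+1)\le\mathbb EW\cdot\mathbb E\frac1{N+1}\le\frac{48L}\rho\cdot\frac1{\varepsilon L}\le\frac18.$$
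The triangle inequality completes the proof. ∎

**Proof of Theorem 1.** If $\kappa^2\le\varepsilon\sigma^2$, use Lemma C.1. Assume from now on that $\kappa^2>\varepsilon\sigma^2$.

Suppose that $r\log(n/L)/L\ge C\ge16$. In Lemma C.2(b) we have $N\ge n/(2L)$ and
$$e^{2L/r}-1\le(n/L)^{2/C}-1\le2n/(CL).$$
So $\chi^2\le4/C$ and $\mathrm{TV}\le1/4$.

Suppose instead that $\varepsilon r\ge C\log(e+\varepsilon L)$. By (6), $\varepsilon\rho\ge(C-1)\log(e+\varepsilon L)$, and in particular $L/\rho\le\varepsilon L$. For large $C$, Lemma C.4(b) gives
$$\mathrm{TV}\le50000\,(e+\varepsilon L)^{1-10^{-6}(C-1)\log2}\le1/4.$$

Under Assumption 2, $\varepsilon r\ge401$ implies $\varepsilon\rho\ge400$, so Lemma C.5 applies. In every case the result follows from (T1). ∎

**Proof of Theorem 2.** Take $c=10^{-7}$. We may assume that $\Delta\ge1$. An estimator with error below $\Delta/2$ decides correctly between $\eta_1=L$ and $\eta_1=L+\Delta$. It therefore suffices to verify (T1) for these two classes.

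If $\varepsilon r<2\cdot10^6$, then $\Delta\le2cr$. Lemma C.2(a) gives a divergence of at most $6c$, and Pinsker's inequality gives $\mathrm{TV}\le1/4$. This case uses only uncontaminated Gaussian data.

If $\kappa^2\le\varepsilon\sigma^2$, use Lemma C.1.

In the remaining case, (6) gives $\rho\ge r/2$ and $\varepsilon\rho\ge10^6$. Hence $2^{-D}\le2e^{-c\varepsilon r}$, and Lemma C.4(a) gives
$$\mathrm{TV}\le10^5(\Delta/r)e^{-c\varepsilon r}\le10^5c\le1/4.\qquad∎$$

## D Proofs of the results in Section 3

**Proof of Theorem 3.** It suffices to work under Assumption 2.

**Step 1: constants.** Put $\ell(h)=\log\{en/(h\delta)\}\ge1$ and
$$m_0(h)=\max\{\varepsilon h,\ell(h)\}/(24c_0).$$
Take $c_0\le\alpha/600$. Any call of FBC with sample size $h$ and $b\le B(h)$ has $m\ge h/(6b)\ge4m_0(h)$.

By (T4), a fixed set of at most $6h$ times contains more than $\alpha m_0(h)$ points of $\mathcal O$ with probability at most
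$$e^{12\varepsilon h-\alpha m_0(h)}\le e^{-\alpha m_0(h)/2}.$$
Since $m_0(h)\ge\ell(h)/(24c_0)$, we can fix $c_0$ so small that, for all $1\le h\le n$,
$$e^{-\alpha m_0(h)/2}+\sum_{m\ge m_0(h)}C_2e^{-c_2m}\le\tfrac14e^{-2\ell(h)}\le\tfrac14(h\delta/n)^2.\tag{9}$$

Put $c_1=c_0/(600\cdot192\,C_0)$. Let $b_k^*$ be the smallest power of two that is at least $96C_0(1\vee r_k)$. If $L_k/96\le h\le L_k$, then $\varepsilon'(h)\le600\,\varepsilon'(L_k)$ and $r(\kappa_k,h)\le96r_k$. So (3) implies
$$C_0\,r(\kappa_k,h)\le b_k^*\le B(h)\qquad\text{for }L_k/96\le h\le L_k.\tag{10}$$
It also implies $L_k\ge1/c_1\ge96$ and $\varepsilon b_k^*\le c_0$.

**Step 2: the kept intervals.** Consider the calls in step 1 of ARL for which each of the two samples lies within a single segment. Let $\mathcal E_0$ be the event that the conclusions of Proposition B.1 hold for all of them.

Conditionally on $(\mathcal O,Y^*)$, the proposition applies to every such window with at most $\alpha m_0(h)$ contaminated times. There are at most $n/h$ windows at scale $h$. By (9),
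$$\mathbb P(\mathcal E_0^c)\le\sum_{h\le n\text{ dyadic}}\frac nh\cdot\frac14\Big(\frac{h\delta}n\Big)^2\le\frac\delta2.$$

If a window has no change point in its interior, then its two samples have the same inlier law. On $\mathcal E_0$ it is therefore not flagged. The kept intervals are disjoint, so (a) holds on $\mathcal E_0$. If (3) fails, take $\mathcal E=\mathcal E_0$. Assume (3) from now on.

For each $k$, choose a power of two $h\in(L_k/96,L_k/48]$, and put $s=h\lfloor\eta_k/h\rfloor-2h$. The two samples of the window $(s,s+6h]$ lie in the two segments adjacent to $\eta_k$. By (10), this window is flagged on $\mathcal E_0$.

It is either kept or meets a kept interval that is no longer than itself. In both cases, some kept interval of length at most $L_k/8$ lies within distance $L_k/4$ of $\eta_k$. That interval has a change point in its interior, and the only possibility is $\eta_k$. Together with (a), this shows that on $\mathcal E_0$,
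$$\widehat K=K,\qquad s_k<\eta_k<t_k,\qquad t_k-s_k\le L_k/8.$$

**Step 3: the classifiers.** On $\mathcal E_0$, each gap $s_k-t_{k-1}$ lies between $\frac34(\eta_k-\eta_{k-1})$ and $\eta_k-\eta_{k-1}$. Hence $L_k/4\le g_k\le L_k/2$. The two training samples in step 3 of ARL lie in the segments adjacent to $\eta_k$, and inside the fixed interval $(\eta_k-2L_k,\eta_k+2L_k]$. The successive block sizes give distinct values of $m$, all at least $4m_0(g_k)\ge m_0(L_k)$.

Let $\mathcal E_k$ be the event that $\mathcal E_0$ holds and that the conclusions of Proposition B.1 hold for all these calls. Condition on $\mathcal O$, on $Y^*$ and on the odd-indexed clean data. This fixes the intervals and leaves the law of the even-indexed clean data unchanged. The proposition applies whenever the fixed interval above contains at most $\alpha m_0(L_k)$ contaminated times. So (9) gives
$$\mathbb P(\mathcal E_0\setminus\mathcal E_k)\le\tfrac14(L_k\delta/n)^2.$$
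Since $\sum_kL_k\le n$, the event $\mathcal E=\bigcap_{k=0}^K\mathcal E_k$ has probability at least $1-\delta$. On $\mathcal E_k$, (10) gives
$$b_k\le b_k^*,\qquad\operatorname{err}(A_k)\le3/10.$$

**Step 4: localisation.** Work on $\mathcal E_k$, and put $l^*=\lfloor(\eta_k-s_k)/(2b_k)\rfloor$. Blocks $l\le l^*$ lie before the change, and blocks $l\ge l^*+2$ lie after it. Call a label *wrong* if it is $1$ with $l\le l^*$, or $-1$ with $l>l^*$.

If $|\widehat l-l^*|=q$, then by minimality at least $q/2$ of the $q$ blocks between $\widehat l$ and $l^*$ have wrong labels. These blocks lie in the fixed interval $(\eta_k-4b_k^*q,\,\eta_k+4b_k^*q]$. By (T4), this interval contains more than $q/20$ contaminated times with probability at most
$$e^{16c_0q-q/20}\le e^{-q/50}.$$
Suppose that it does not, and that $q\ge20$. Then the number of uncontaminated blocks other than $l^*+1$ with wrong labels is at least
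$$q/2-q/20-1\ge2q/5.$$

Now condition also on the training data for $A_k$, which lie outside $(s_k,t_k]$. The labels computed from the clean versions of the blocks are then independent. Apart from block $l^*+1$, each is wrong with probability at most $3/10$. By (T4), on either side of $l^*$, the probability of at least $2q/5$ such errors among the nearest $q$ blocks is at most $e^{-q/50}$.

Consequently, for every integer $q_0\ge20$,
$$\mathbb P\big(\mathcal E_k\cap\{|\widehat l-l^*|\ge q_0\}\big)\le3\sum_{q\ge q_0}e^{-q/50}\le152\,e^{-q_0/50}.$$
Take $q_0=\lceil50(x+6)\rceil$, so that this bound is at most $e^{-x}$. On $\mathcal E_k\cap\{|\widehat l-l^*|<q_0\}$,
$$|\widehat\eta_k-\eta_k|\le2b_k\big(|\widehat l-l^*|+1\big)\le2b_k^*q_0\le C_1(1+x)(1\vee r_k).\qquad∎$$
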